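# Trading Local Steps for Acceleration in Federated Learning with Within-Round Learning Rate Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) saves communication by letting users take several gradient steps per round. FedDecay multiplies the learning rate by $\beta$ after each of these steps, which interpolates between FedSGD ($\beta=0$) and FedAvg ($\beta=1$). This work asks how fast such a method converges when the learning rates across rounds are chosen optimally. We determine the exponents for smooth convex objectives, exact gradients, and identical users, the setting most favorable to local steps. FedSGD is known to reach error $N^{-p}$ in $N$ rounds, where $p=\log_2(1+\sqrt2)\approx1.272$. We prove that every fixed $\beta>0$ destroys this acceleration. The best error is then of order $1/N$, with a constant that scales as $\beta^{1-1/p+o(1)}$. With $K$ local steps, no decaying profile shared by all rounds improves on the better of FedAvg and FedSGD by more than a factor $N^{o(1)}$. Letting the profile vary between rounds gives error $1/(KN^p)$, which is optimal up to the same factor.

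## 1 Introduction

Federated Learning (FL) trains a shared model in rounds. Users update a copy of the model on their own data, and a server averages the results. FedSGD takes one local step per round, while FedAvg takes $K$ steps with a common learning rate (McMahan et al., 2017). Local steps are known to cause drift when users differ. When users are identical and gradients are exact, they appear to be free progress.

The paper *Balancing Model Performance and Rapid Personalization in Federated Learning with Learning Rate Scheduling*, which we call the FedDecay paper, connects the two methods. Step $k$ of round $n$ uses the rate $\alpha_n\beta_k$, where the profile $\beta_k$ is non-increasing and typically equals $\beta^k$. For one decreasing sequence $\alpha_n$, that paper recovers the usual convergence guarantee of FedAvg. It concludes that the profile can be tuned for personalization at no cost in the rate.

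However, a decreasing sequence is not the best choice for FedSGD. Occasional long steps accelerate gradient descent from $N^{-1}$ to $N^{-p}$ (Altschuler & Parrilo, 2025). This raises a question: **what does the within-round profile cost when the across-round schedule is optimal?**

We find that the answer changes abruptly at $\beta=0$. A shared profile forces every sufficiently long step to be followed by another long step, and such pairs are too unstable to support acceleration. We quantify this effect for every $\beta$, extend it to all decaying profiles, and show that untying the profile across rounds removes it.

Section 2 reviews earlier work. Section 3 states our results, and Section 4 uses them to compare methods. Complete proofs appear in Appendix A.

## 2 Related Work

The convergence analysis in the FedDecay paper follows Li et al. (2020). Charles & Konečný (2021) compare weightings of local gradients on quadratic objectives. The lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022) for FedAvg keep one learning rate throughout training. Outside FL, decay followed by a reset is known as a warm restart (Loshchilov & Hutter, 2017).

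A separate line of work accelerates gradient descent through learning rates alone (Grimmer, 2024; Altschuler & Parrilo, 2025). The silver schedule attains error $\mathcal O(T^{-p})$ in $T$ steps. Zhang & Jiang (2024) and Grimmer et al. (2024) build such schedules by joining two shorter ones with a long step. Our upper bounds use their joining rule, in a form that allows slack and extra short steps.

Lower bounds for arbitrary schedules were developed by Ma & Chen (2026), Ye & Liu (2026), Jung et al. (2026), and Liu & Ye (2026). Jeong & Hong (2026) proved that the silver rate is optimal up to a constant. From this line of work we take the strategy of activating a new component of the objective at each selected long step, and of bending the trajectory in between. We prove the versions we need, but claim no novelty for this strategy or for its consequences for unrestricted schedules.

For $N$ rounds of $K$ steps, those results give the lower bound $\Omega((NK)^{-p})$. They do not distinguish FedAvg, FedDecay, and unrestricted scheduling. Our contribution is the larger lower bounds that do, together with schedules that match their exponents.

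## 3 Methodology

### 3.1 Learning Rate Plans for Federated Learning

Training consists of rounds $n=1,\dots,N$ with local steps $k=0,\dots,K-1$. A **plan** is an array of rates $\eta_{n,k}\ge0$. User $i$ starts round $n$ from the global model $\theta_g^{(n-1)}$ and computes

$$\theta_i^{(n,k+1)}=\theta_i^{(n,k)}-\eta_{n,k}\nabla F_i\big(\theta_i^{(n,k)}\big).$$

The server averages the final local models to obtain $\theta_g^{(n)}$.

**Assumption 1** (Smooth Convex Objectives). *Each $F_i$ is convex with an $L$-Lipschitz gradient, and their average $F$ has a minimizer $\theta^*$.*

**Assumption 2** (Identical Users). *Every $F_i$ equals $F$.*

Under Assumption 2, a plan is a gradient descent schedule of length $NK$. A lower bound proved under it also holds for any class of problems that contains identical users. A plan may depend on $N$, $K$, and $L$, but not on $F$. Its **error** is

$$\mathcal E(\eta)=\sup\frac{F(\theta_g^{(N)})-F(\theta^*)}{L\|\theta_g^{(0)}-\theta^*\|^2},$$

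where the supremum is over dimensions, objectives, and starting points. We compare four families.

- **Decaying:** $\eta_{n,k}$ is non-increasing in $k$ for each $n$.
- **Product:** $\eta_{n,k}=\alpha_n\beta_k$, with arbitrary $\alpha_n\ge0$ and $1=\beta_0\ge\beta_1\ge\dots\ge0$.
- **FedDecay:** a product plan with $\beta_k=\beta^k$ for a given $\beta\in[0,1]$.
- **Monotone:** $\eta_{n,k}$ is non-increasing in both $n$ and $k$.

The monotone family contains the schedules used in the theorem and experiments of the FedDecay paper. It also contains warm restarts with a fixed period. We write $\mathcal E_{\rm dec}$, $\mathcal E_{\rm prod}$, $\mathcal E_\beta$, and $\mathcal E_{\rm mon}$ for the infimum of the error over each family. Throughout,

$$\rho=1+\sqrt2,\qquad p=\log_2\rho,\qquad \nu=1/p\approx0.786,\qquad \gamma=1-\nu\approx0.214.$$

### 3.2 Optimal Convergence With Within-Round Decay

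**Exponential Decay.** Our first result covers the whole range from FedSGD to FedAvg. Define

$$\mathcal B=\sum_{k=0}^{K-1}\beta^k,\qquad \Lambda=\min\{N^p,\,1/\beta\},$$

with $1/0=\infty$.

**Theorem 1** (Optimal Rate of FedDecay). *Let Assumptions 1 and 2 hold. For every $\delta>0$ there is $c_\delta>0$ such that, for all $N\ge1$, $K\ge2$, and $\beta\in[0,1]$,*

$$\frac{c_\delta}{N\mathcal B\,\Lambda^{\gamma+\delta}}\le\mathcal E_\beta\le\frac{3}{N\mathcal B\,\Lambda^{\gamma}}.$$

The factor $\mathcal B$ is the benefit of local steps, and $\Lambda^\gamma$ is the benefit of scheduling across rounds. For fixed $\beta>0$, the second factor stops growing once $N\ge\beta^{-\nu}$. The upper bound comes from a silver schedule whose recursion stops before the second step of any round would exceed $1/L$. The lower bound shows that longer steps cannot improve the exponent.

**General Decay.** A linear profile, or one designed for the purpose, might be expected to do better. The next theorem optimizes over the profile as well.

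**Theorem 2** (Optimal Rates of Decaying Plans). *Let Assumptions 1 and 2 hold. There are $c>0$ and, for every $\delta>0$, $c_\delta>0$ such that for all $N,K\ge1$,*

$$\begin{aligned}
\text{(a)}\quad&\frac{c}{NK}\le\mathcal E_{\rm mon}\le\frac1{2NK},\\
\text{(b)}\quad&\frac{c_\delta}{NK+N^{p+\delta}}\le\mathcal E_{\rm prod}\le\frac6{NK+N^p},\\
\text{(c)}\quad&\frac{c_\delta}{KN^{p+\delta}}\le\mathcal E_{\rm dec}\le\frac2{KN^p}.
\end{aligned}$$

| Plan | Monotone | Product | Decaying | Unrestricted |
|---|---|---|---|---|
| Optimal error | $\dfrac1{NK}$ | $\dfrac1{NK+N^p}$ | $\dfrac1{KN^p}$ | $\dfrac1{(NK)^p}$ |

Table 1: Optimal errors, up to constants in the outer columns and up to $N^{o(1)}$ in the inner columns. The last column is due to Altschuler & Parrilo (2025) and Jeong & Hong (2026).

**Why the Second Step Matters.** In a decaying round, the long steps are consecutive. Their progress adds, but their overshoots multiply. With $L=1$, a round that starts with long steps $h$ and $\beta h$ can amplify an error like a single step of length $\sqrt\beta\,h^{3/2}$.

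We show that a stable run contains at most about $NZ^{-\nu}$ rounds with amplification above $Z$. Since $3\nu/2>1$, rounds with $h\gg1/\beta$ are too rare to change the order of the total progress. The effect requires non-quadratic objectives: on a quadratic the steps commute, so any schedule can be sorted into decreasing order.

## 4 Comparison of Methods

**Local Steps Can Increase Communication.** With full participation, FedSGD is gradient descent on $F$ whether or not users are identical. Theorem 1 therefore gives the following separation.

**Corollary 1.** *Fix $K\ge2$ and $\beta\in(0,1]$. Under Assumption 1 and full participation, FedSGD has a plan with error at most $3N^{-p}$ for arbitrarily heterogeneous users. Every FedDecay plan has error $\Omega(1/N)$, even for identical users.*

In particular, using each learning rate twice in a row rules out acceleration. Optimally scheduled FedSGD overtakes optimally scheduled FedAvg once $N$ exceeds a constant multiple of $K^{1/(p-1)}\approx K^{3.68}$.

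**Intermediate Decay Is Slowest.** For large $N$ and $K$, the speedup over $1/N$ is $\beta^{-\gamma}/(1-\beta)$, up to the slack in Theorem 1. It diverges at both ends of $(0,1)$ and is bounded on any closed interval inside. Thus the speed of FedDecay does not interpolate between the speeds of its endpoints.

**Untying the Profile Gives Both Benefits.** Theorem 2(b) says that a shared profile must choose between the factor $K$ and the exponent $p$. The plan behind Theorem 2(c) obtains both. Each round after the first starts with one scheduled long step and continues with $K-1$ steps of size $1/L$. It needs no additional memory or gradient evaluations.

## 5 Concluding Remarks

**Limitations.** The bounds containing $\delta$ identify the exponents but leave a subpolynomial gap, and their constants are not optimized. Apart from FedSGD, our upper bounds require identical users. We study the last iterate with exact gradients, predetermined nonnegative rates, and plain averaging. A separate server learning rate would let FedAvg imitate FedSGD. We do not determine the dependence on the condition number under strong convexity, and our results do not concern performance after fine-tuning.

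**Conclusion.** Within-round decay affects the convergence rate once the across-round schedule is optimized. A fixed decay factor limits the speedup from scheduling to $\beta^{-\gamma+o(1)}$, and no shared decaying profile combines local steps with acceleration. A profile that varies between rounds does.

## References

Altschuler, J. M. and Parrilo, P. A. (2025). Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*.

*Balancing Model Performance and Rapid Personalization in Federated Learning with Learning Rate Scheduling* (the FedDecay paper). Code: github.com/JoeLavond/FedDecay.

Charles, Z. and Konečný, J. (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*.

Glasgow, M., Yuan, H., and Ma, T. (2022). Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*.

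Grimmer, B. (2024). Provably faster gradient descent via long steps. *SIAM Journal on Optimization*.

Grimmer, B., Shu, K., and Wang, A. L. (2024). Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.

Jeong, Y. and Hong, Y. (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.

Jung, M., Cho, H., and Yun, C. (2026). Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.

Li, X., Huang, K., Yang, W., Wang, S., and Zhang, Z. (2020). On the convergence of FedAvg on non-IID data. *ICLR*.

Liu, K. and Ye, Y. (2026). Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873.

Loshchilov, I. and Hutter, F. (2017). SGDR: Stochastic gradient descent with warm restarts. *ICLR*.

Ma, J. and Chen, Y. (2026). A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

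McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Woodworth, B., Patel, K. K., and Srebro, N. (2020). Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*.

Ye, Y. and Liu, K. (2026). Improved gradient descent lower bounds beyond Nesterov. arXiv:2609.02855.

Zhang, Z. and Jiang, R. (2024). Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.

## A Supplementary Proofs

### A.1 Plans That Attain the Upper Bounds

Rescale so that $L=1$. For a point $x$ with gradient $g$, define

$$z=x-g,\qquad \psi=F(x)-\tfrac12\|g\|^2,\qquad \ell(u)=\psi+\langle g,u-z\rangle.$$

The standard inequality $F(x_i)\ge F(x_j)+\langle g_j,x_i-x_j\rangle+\frac12\|g_i-g_j\|^2$ becomes

$$\ell_j(z_i)\le\psi_i.\tag{1}$$

A schedule $h_0,\dots,h_{T-1}$ has **weight** $a=1+\sum_k h_k$. For its iterates $x_0,\dots,x_T$, put

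$$P=\sum_{k<T}h_k\ell_k(u)+\ell_T(u)+\tfrac12\|x_0-u\|^2-\tfrac12\|z_T-u\|^2.$$

This does not depend on $u$, because $x_0-z_T=\sum_kh_kg_k+g_T$. Following Zhang & Jiang (2024), call the schedule **primitive** if $P\ge a\psi_T+\frac{a^2}2\|g_T\|^2$ for every objective and starting point.

**Lemma 1.**

1. *Every schedule with steps in $[0,1]$ is primitive.*
2. *Joining primitive schedules of weights $a$ and $b$ by a step $1+y$, where $0\le y\le\min\{a,b\}/\rho$, gives a primitive schedule.*
3. *A primitive schedule of weight $a$ has error at most $1/(2a)$.*

*Proof.* The empty schedule is primitive, with equality. Join two primitive schedules by a step $1+y\ge0$. Let $g,z,\psi$ refer to the end of the first and $\bar g,\bar z,\bar\psi$ to the end of the second. Write $\Delta=\psi-\bar\psi$.

The second schedule starts at $z-yg$. Taking $u=z$ gives $P=P_1+P_2+y\psi-\frac{y^2}2\|g\|^2$. The new weight is $a+y+b$. After factoring out $a+y\ge0$, it suffices to prove

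$$\Delta+\frac{a-y}2\|g\|^2-\frac{a+y+2b}2\|\bar g\|^2\ge0.\tag{2}$$

For part 1, append one step at a time, so that $b=1$ and $-1\le y\le0$. By Equation 1,

$$\Delta\ge\langle\bar g,yg+\bar g\rangle\ge\tfrac y2\big(\|g\|^2+\|\bar g\|^2\big)+\|\bar g\|^2.$$

The left side of Equation 2 is thus at least $\frac a2(\|g\|^2-\|\bar g\|^2)$. This is nonnegative, since a step of size at most $2$ does not increase the gradient norm.

For part 2, let $w=z-yg-\bar z$. Evaluate $P_2$ at $u=\bar z$ and at $u=z$, and apply Equation 1. Primitivity of the second schedule gives the first two inequalities below. The third is Equation 1.

$$\|w\|\ge b\|\bar g\|,\qquad b\Delta\ge\tfrac{b^2}2\|\bar g\|^2+\tfrac12\|w\|^2+y\langle g,w\rangle,\qquad \Delta\le y\|g\|^2+\langle g,w\rangle.$$

Eliminating $\langle g,w\rangle$ yields $(b-y)\Delta+y^2\|g\|^2\ge b^2\|\bar g\|^2$. This is Equation 2 with $a$ replaced by $a'=y(b+y)/(b-y)$. The hypothesis implies $(1+y/a)(1+y/b)\le2$, which is equivalent to $a\ge a'$. It therefore remains to show $\|\bar g\|\le\|g\|$.

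Eliminate $\Delta$ instead, and use $\langle g,w\rangle\le\frac b2\|g\|^2+\frac1{2b}\|w\|^2$. This gives

$$b^2\|\bar g\|^2+\tfrac yb\|w\|^2\le b(b+y)\|g\|^2.$$

The left side is at least $b(b+y)\|\bar g\|^2$, as required.

For part 3, take $u=\theta^*$. Equation 1 gives $aF(x_T)\le P\le aF(\theta^*)+\frac12\|x_0-\theta^*\|^2$. ∎

**Upper Bound in Theorem 1.** Let $j_0=\lfloor\log_\rho\Lambda\rfloor$. Set $y_j=\rho^{j-1}$ for $0\le j<j_0$, and $y_j=0$ otherwise. Define lists of across-round rates by

$$\mathcal A_0=\varnothing,\qquad \mathcal A_{j+1}=(\mathcal A_j,\ 1+y_j,\ \mathcal A_j).$$

The list $\mathcal A_j$ has $2^j-1$ entries. Its weight satisfies $a_{j+1}=2a_j+y_j$, so $a_j=2^j(\rho/2)^{\min\{j,j_0\}}$. Every entry is at most $\rho^{j_0}\le1/\beta$. Hence all steps after the first in each round lie in $[0,1]$.

We claim that any list of steps in $[0,1]$, followed by the rounds of $\mathcal A_j$, is primitive. The case $j=0$ is Lemma 1(1). For $j+1$, split at the first step of the middle round. Both sides are primitive by induction and have weight at least $a_j\ge\rho y_j$, so Lemma 1(2) applies.

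Take $j=\lfloor\log_2(N+1)\rfloor\ge\max\{1,j_0\}$, and pad with zero rates. The resulting plan has weight at least $\mathcal B(a_j-1)\ge\mathcal Ba_j/2$. Since $\rho/2=\rho^\gamma$, we have $a_j\ge\frac N2(\Lambda/\rho)^\gamma=N\Lambda^\gamma/\rho$. Lemma 1(3) gives the bound. This argument also covers $K=1$. ∎

**Upper Bounds in Theorem 2.** For (a), use $NK$ unit steps. For (b), use the better of this plan and the plan above with $\beta=0$.

For (c), let $\mathcal Q_0$ consist of $K-1$ unit steps, and set $\mathcal Q_{j+1}=(\mathcal Q_j,\,1+K\rho^{j-1},\,\mathcal Q_j)$. By Lemma 1, $\mathcal Q_j$ is primitive with weight $K\rho^j$. Inserting a zero step after the first copy of $\mathcal Q_0$ divides it into $2^j$ decaying rounds. Take $j=\lfloor\log_2N\rfloor$, so that the error is at most $\rho/(2KN^p)$. ∎

### A.2 Objectives That Amplify Long Steps

From now on, rescale so that $L=2$. The first lemma converts an overshoot in one coordinate into an overshoot in the next.

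**Lemma 2.** *Let $h_0,\dots,h_{r-1}\ge0$ have sum $s$, and let $b>1$ and $0<\epsilon\le1$. There are a convex $1$-smooth function $\phi(X,Y)\ge0$ and positive numbers $d,X_f,D$ with the following properties.*

1. *$\phi$ vanishes on $\{X\le0,\ Y=0\}$ and on $\{X=X_f,\ Y\ge d\}$.*
2. *Gradient descent from $(D,0)$ with steps $h_0,\dots,h_{r-1}$ stays in $\{X\ge0,\ Y\le d\}$. One further step of size $b$ lands at $(X_f,\ d+b-1)$.*
3. *$D\le(1+2\epsilon)s+\epsilon b+\epsilon^{-1}e^{1/\epsilon^3}$. If $r=0$, then $D=\epsilon b+1/\epsilon$.*

*Proof.* We construct the trajectory backward. Set $c_r=0$ and $\zeta_r=\omega_r=1$. For $k=r-1,\dots,0$, set

$$c_k=c_{k+1}+\frac{\epsilon h_k}{\zeta_{k+1}},\qquad \omega_k=(1+c_k^2)^{-1/2},\qquad \zeta_k=\zeta_{k+1}+h_k\omega_k.$$

Define $w_k=(\epsilon+c_k\zeta_k,\ \zeta_k)$ and $g_k=(\epsilon+c_k\omega_k,\ \omega_k)$. Substitution gives $w_{k+1}=w_k-h_kg_k$ and $w_r=g_r=(\epsilon,1)$.

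Since $\zeta_k\ge1$, the point $g_k$ is the projection of $w_k$ onto the unit disk centered at $(\epsilon,0)$. It is therefore also the projection onto the subset $G=\operatorname{conv}\{0,g_0,\dots,g_r\}$. The function

$$\Phi(w)=\max_{g\in G}\big\{\langle g,w\rangle-\tfrac12\|g\|^2\big\}$$

is convex and nonnegative, and its gradient is the projection onto $G$. It vanishes wherever $\langle g_k,w\rangle\le0$ for all $k$. Put

$$d=\zeta_0,\quad X_f=d/\epsilon,\quad o=X_f+\epsilon(b-1),\quad D=o+(w_0)_1,\quad \phi(X,Y)=\Phi(X-o,\ d-Y).$$

Every $g_k$ lies in $[\epsilon,1+\epsilon]\times(0,1]$. On the first set in property 1, $\langle g_k,w\rangle\le-\epsilon o+d\le0$. On the second, both coordinates of $w$ are nonpositive. This proves property 1. In the coordinates $w$, gradient descent visits $w_0,\dots,w_r$ and then $(1-b)(\epsilon,1)$. This proves property 2.

For property 3, note that $c_k-c_{k+1}\ge\epsilon\log(\zeta_k/\zeta_{k+1})$, so $c_k\ge\epsilon\log\zeta_k$. Whenever $\zeta_k>e^{1/\epsilon^3}$, it follows that $\omega_k\le\epsilon^2$. Hence $d\le e^{1/\epsilon^3}+\epsilon^2s$. Finally,

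$$D=d/\epsilon+\epsilon b+\sum_{k<r}h_k(g_k)_1\le d/\epsilon+\epsilon b+(1+\epsilon)s.$$

If $r=0$, then $d=1$ and the sum is empty. ∎

**Lemma 3.** *Select steps $b_1,\dots,b_j>1$ of a schedule, in order, allowing $j=0$. Apply Lemma 2 to each $b_i$ and the steps since the previous selection, with any $\epsilon_i$, and call the resulting value $D_i$. Let $s$ be the sum of the steps after the last selection. Then*

$$\mathcal E\ge\frac1{8(1+s)}\prod_{i=1}^j\Big(\frac{b_i-1}{D_i}\Big)^2.$$

*Proof.* Let $\Pi_i=\prod_{l\le i}(b_l-1)/D_l$ and $\lambda_i=\Pi_{i-1}/D_i$. Rescale the $i$-th function to $\phi_i=\lambda_i^2\phi(\cdot/\lambda_i)$, with threshold $d_i=\lambda_id$. Put $d_0=0$ and $v=\Pi_j/(1+2s)$. On $\mathbb R^{j+1}$, define

$$F(x)=\sum_{i=1}^j\phi_i(x_{i-1}-d_{i-1},\ x_i)+\max_{0\le g\le v}\big\{g(x_j-d_j)-\tfrac12g^2\big\}.$$

Each coordinate occurs in at most two terms, so $F$ is convex and $2$-smooth. Moreover, $F\ge0=F(0)$. Start from $(1,0,\dots,0)$.

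We check by induction that only $\phi_i$ has a nonzero gradient during the steps after $b_{i-1}$, up to and including $b_i$. This phase starts with $x_{i-1}-d_{i-1}=\Pi_{i-1}$ and $x_i=0$. By property 2, $x_i\le d_i$ at every gradient evaluation, so all later terms vanish. Each earlier term has its first argument frozen at its final value and its second argument at or above its threshold. It vanishes by property 1. A nonnegative differentiable function has zero gradient wherever it vanishes. The phase therefore follows Lemma 2 and ends with $x_i-d_i=\Pi_i$.

In the last phase, the gradient of the final term is constantly $v$, and $x_j-d_j$ decreases from $\Pi_j$ to $v(1+s)$. The final objective value is $\Pi_j^2/(2(1+2s))$. Dividing by $L=2$ proves the claim. ∎

### A.3 Choosing the Steps to Amplify

Consider a list $a_0,u_1,a_1,\dots,u_r,a_r$ with $a_i>0$ and $u_i\ge0$. For $T\subseteq\{1,\dots,r\}$, delete the entries $u_t$ with $t\in T$. Let $U_0,\dots,U_{|T|}$ be the sums of the remaining consecutive pieces, and define

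$$w(T)=\frac{\prod_{t\in T}u_t}{\prod_iU_i}.$$

**Lemma 4.** $\max_Tw(T)\ge\big(\sum_ia_i^\nu\big)^{-p}$.

*Proof.* We first verify the scalar inequality behind the joining rule:

$$x,z\ge0,\quad(1+x)(1+z)=2\quad\Longrightarrow\quad x^\nu+z^\nu\ge1.\tag{3}$$

By symmetry, take $x\in[0,x_0]$ with $x_0=\sqrt2-1$. Equality holds at both endpoints. The derivative of $x^\nu+z^\nu$ along the curve has the sign of

$$\chi(x)=(1-\nu)\log\frac zx-\log\frac{1+z}{1+x}.$$

A calculation gives $x(1-x^2)\chi'(x)=2x(1-x)-(1-\nu)(1+2x-x^2)$. This concave quadratic is negative at $0$ and equals $2x_0(2\nu-\sqrt2)>0$ at $x_0$. Thus $\chi$ decreases from $+\infty$ and then increases to $\chi(x_0)=0$. So $x^\nu+z^\nu$ first increases and then decreases, which proves Equation 3.

We now use induction on $r$, the case $r=0$ being an equality. Fix the $a_i$ and choose $u\in[0,\infty)^r$ to minimize $\max_Tw(T)$. A minimizer exists. Indeed, any unbounded sequence has a subsequence in which each coordinate is bounded or diverges, and selecting the divergent coordinates sends $w$ to infinity.

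Adding $t$ to a set $T$ multiplies $w$ by $u_t(A+u_t+B)/(AB)$, where $A$ and $B$ are the sums of the two new pieces. This factor increases when $A$ or $B$ decreases. For sets of positive value, it follows that

$$w(T)\,w(T')\le w(T\cup T')\,w(T\cap T'),$$

with strict inequality when $T$ and $T'$ are nonempty and disjoint. Hence maximizing sets are closed under intersection, and two nonempty ones cannot be disjoint. We draw three conclusions.

- Some nonempty set is maximizing. Otherwise, slightly increasing $u_1$ would lower the maximum. The intersection $T_1$ of all nonempty maximizing sets is then nonempty and maximizing.
- The empty set is maximizing. Otherwise, slightly decreasing $u_t$ for some $t\in T_1$ would lower the maximum.
- $T_1$ is a singleton. Otherwise, take distinct $s,t\in T_1$ with $u_s\ge u_t$, and replace them by $\lambda u_s$ and $u_t/\lambda$ for $\lambda$ slightly above $1$. The nonempty maximizing sets keep their value, while $w(\varnothing)$ falls. This gives a minimizer that contradicts the previous conclusion.

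Write $T_1=\{t\}$, let $A$ and $B$ be the sums on either side of $u_t$, and let $1/R$ be the maximum value. Then $R=A+u_t+B=AB/u_t$, so $(1+A/R)(1+B/R)=2$. Equation 3 gives $R^\nu\le A^\nu+B^\nu$.

Since $\{t\}$ is maximizing, the empty set is maximizing for each of the two sublists. By induction, $A^\nu+B^\nu\le\sum_ia_i^\nu$. ∎

### A.4 Counting Rounds With Large Amplification

Fix a decaying plan, and call a step **long** if it is at least $256$. Suppose round $n$ has steps $h_0\ge\dots\ge h_{K-1}$, of which the first $r$ are long. Define

$$m_n=\sum_{k<r}h_k-1,\qquad y_n=(h_0-1)\prod_{k=1}^{r-1}\frac{\sqrt{h_k}}4,$$

with $m_n=y_n=0$ if $r=0$. Let $t_n=\sum_kh_k-m_n$, and put $t_0=0$. We always have $t_n\le257K$, and for FedDecay we have $t_n\le257\mathcal B$. Furthermore,

$$y_n\ge m_n,\qquad\text{and for product plans}\qquad y_n\ge\tfrac1{32}\sqrt{\beta_1}\,m_n^{3/2},\tag{4}$$

where $\beta_1=0$ if $K=1$. For $r=1$, this holds because $y_n=m_n$ and $\beta_1m_n<256$. For $r\ge2$, use $y_n\ge4^{r-1}h_0\sqrt{h_1}/32$, together with $m_n\le rh_0$ and $4^{r-1}\ge\max\{2r,r^{3/2}\}$.

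Fix $q\in(2/3,\nu)$. Below, $C$ denotes constants that depend only on $q$.

**Lemma 5.** *There is an index $n_*\in\{0,\dots,N\}$ with the following properties.*

1. *$\mathcal E\ge1/(8(1+H))$, where $H=t_{n_*}+\sum_{n>n_*}(m_n+t_n)$.*
2. *If $n_*<N$, then $m_{n_*+1}\le C(1+t_{n_*})$.*
3. *Let $J(Z)=\#\{n>n_*:y_n\ge Z\}$ and $W_a=N+\sum_{n\ge n_*}(t_n/a)^\nu$. For all $Z\ge a\ge1$,*

$$J(Z)\le CW_a(a/Z)^q.$$

*Proof.* Choose $\epsilon\in(0,1/2]$ with $1+(3\epsilon)^\nu\le2^{\nu-q}$, and let $C_\epsilon=1+\epsilon^{-1}e^{1/\epsilon^3}$. For $i<j$, define

$$s(i,j)=t_i+\sum_{i<n<j}(m_n+t_n),\qquad R(i,j)=\frac{y_j}{(1+2\epsilon)s(i,j)+\epsilon m_j+C_\epsilon}.$$

A **chain** is an increasing list of indices in $\{0,\dots,N\}$. Its **gain** is the product of $R$ over consecutive pairs.

Given a chain from $0$ with positive gain, select every long step in its rounds. Use the parameter $\epsilon$ for the first long step of each round. Each later long step $b$ directly follows a selected step, so the parameter $b^{-1/2}$ gives it the factor $(b-1)/(2\sqrt b)\ge\sqrt b/4$. If the chain ends at $n$, Lemma 3 yields

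$$\mathcal E\ge\frac{(\text{gain})^2}{8\,(1+s(n,N+1))}.$$

Let $n_*$ be the largest endpoint of a chain from $0$ with gain at least $1$, allowing the trivial chain. This proves part 1. By maximality, **every nontrivial chain from $n_*$ has gain below $1$**. Part 2 follows from $R(n_*,n_*+1)<1$ and Equation 4.

For part 3, define

$$S(Z)=\sum_{n_*\le n<N}(3t_n+C_\epsilon)^\nu+(3\epsilon)^\nu\sum_{n>n_*}\min\{y_n,Z\}^\nu.$$

We claim that

$$J(Z)\,Z^\nu\le S(Z).\tag{5}$$

Assume $J=J(Z)\ge1$. Mark $n_*$ and the $J$ later rounds with $y_n\ge Z$. For consecutive marked indices $i<j$, form the list $a_i,m_{i+1},a_{i+1},\dots,m_{j-1},a_{j-1}$, where

$$a_n=3t_n+C_\epsilon+3\epsilon\min\{y_{n+1},Z\}.$$

Each interior index satisfies $m_n\le y_n<Z$. Hence the piece of this list between indices $i\le i'<j'\le j$ has sum

$$U=\sum_{i'\le n<j'}a_n+\sum_{i'<n<j'}m_n\ge(1+2\epsilon)s(i',j')+\epsilon\min\{y_{j'},Z\}+C_\epsilon.$$

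If $j'<j$, this gives $R(i',j')\ge m_{j'}/U$. If $j'=j$, it gives $R(i',j)\ge Z/U$, because $m_j\le y_j$ and $y/(Q+\epsilon y)$ increases in $y$ for $Q>0$. Lemma 4 therefore supplies a chain from $i$ to $j$ with gain at least $Z\big(\sum_{i\le n<j}a_n^\nu\big)^{-p}$.

Concatenate these $J$ chains. By subadditivity of $x^\nu$, their sums $\sum a_n^\nu$ total at most $S(Z)$. By the arithmetic-geometric mean inequality, the total gain is at least $\big(Z(J/S(Z))^p\big)^J$. This gain is below $1$, which proves Equation 5.

Equation 5 now controls the growth of $S$:

$$S(2Z)\le S(Z)+(3\epsilon)^\nu(2^\nu-1)Z^\nu J(Z)\le2^{\nu-q}S(Z).$$

Thus $S(Z)\le2(Z/a)^{\nu-q}S(a)$ for $Z\ge a$. Since $S(a)\le Ca^\nu W_a$, a second use of Equation 5 proves part 3. ∎

**Lemma 6.** *Suppose that $a\ge1$ and $W_a\le CN$. Then*

$$\sum_{n>n_*}m_n\le CaN^{1/q}.\tag{6}$$

*For a product plan and any $0<b\le\min\{1,a\beta_1\}$, we also have*

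$$\sum_{n>n_*}m_n\le CaN\,b^{q-1}.\tag{7}$$

*Proof.* The sum equals $a\int_0^\infty G(x)\,dx$, where $G(x)=\#\{n>n_*:m_n\ge ax\}\le N$. By Equation 4 and Lemma 5, $G(x)\le CNx^{-q}$ for $x\ge1$. Since $G$ is integer valued, it vanishes beyond $(CN)^{1/q}$. Integration gives Equation 6.

For a product plan, $m_n\ge ax$ implies $y_n\ge a\sqrt b\,x^{3/2}/32$. Hence $G(x)\le CNb^{-q/2}x^{-3q/2}$ for $x\ge32/b$. Use this estimate above $32/b$ and the previous ones below it. Because $2/3<q<1$, both integrals are at most $CNb^{q-1}$. ∎

### A.5 Proofs of the Lower Bounds

By Lemma 5(1), it suffices to bound $H$ in each case.

**Theorem 1.** Take $a=\mathcal B$. Since $t_n\le257\mathcal B$, we have $W_a\le CN$ and $\sum_nt_n\le257N\mathcal B$. Apply Equation 6 and, if $\beta>0$, Equation 7 with $b=\beta$. This gives

$$1+H\le CN\mathcal B\min\{N^{1/q},1/\beta\}^{1-q}\le CN\mathcal B\,\Lambda^{\nu(1-q)/q}.$$

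The last exponent tends to $\gamma$ as $q$ increases to $\nu$. ∎

**Theorem 2(a).** For a monotone plan, $m_n$ is non-increasing in $n$. Lemma 5(2) gives $m_n\le CK$ for every $n>n_*$. Hence $H\le CNK$. ∎

**Theorem 2(c).** Take $a=K$, so that $W_a\le CN$. Equation 6 gives $H\le CKN^{1/q}$. Choose $q$ with $1/q\le p+\delta$. ∎

**Theorem 2(b).** Define

$$\tau=\sum_{k\ge1}\beta_k\le K\beta_1,\qquad \sigma=\min\big\{1,\ \max\{\tau,1/N,1/K\}\big\},\qquad a=K\sigma\ge1.$$

We first show that $W_a\le CN$. Let $\sigma_0\in(0,1)$ be a constant to be chosen. If $\sigma\ge\sigma_0$, the claim follows from $t_n/a\le257/\sigma_0$.

If $\sigma<\sigma_0$, then $\tau\le\sigma$. A round with first step $h_0$ satisfies $t_n\le256+\tau h_0$ and $h_0\le256+y_n$. Together with $t_n\le257K$, this gives

$$t_n/a\le512+257\,\sigma\min\{y_n/a,\ \sigma^{-2}\}.$$

Integrating the bound in Lemma 5(3) yields

$$\sum_{n>n_*}\min\{y_n/a,\sigma^{-2}\}^\nu\le N+\int_1^{\sigma^{-2}}\nu x^{\nu-1}J(ax)\,dx\le N+CW_a\sigma^{-2(\nu-q)}.$$

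The remaining term satisfies $(t_{n_*}/a)^\nu\le(257/\sigma)^\nu\le257N$. Therefore $W_a\le CN+C\sigma^{2q-\nu}W_a$. Since $2q>\nu$, a sufficiently small $\sigma_0$ gives $W_a\le CN$.

There are now two cases.

- If $\tau\ge\max\{1/N,1/K\}$, then $a\beta_1\ge\sigma\tau\ge\sigma^2$. Equation 7 with $b=\sigma^2$ gives $\sum_{n>n_*}m_n\le CNK\sigma^{2q-1}\le CNK$.
- Otherwise, $a=\max\{K/N,1\}$. Equation 6 gives $\sum_{n>n_*}m_n\le C(KN^{1/q-1}+N^{1/q})\le C(NK+N^{1/q})$.

Since $\sum_nt_n\le257NK$, both cases give $H\le C(NK+N^{1/q})$. Choosing $q$ with $1/q\le p+\delta$ completes the proof. ∎
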